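# A Sharp Zero–One Law for LILI Clustering in High Dimensions: When a Consensus of Greedy Trees Removes Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Random forests are often used to match instances that share a leaf in many trees. The limit inferior leaf interval (LILI) method of Dong, Fan and Gao rests on the idea that such a consensus removes confounding that survives averaging. We determine when this is true for honest forests of greedy CART trees on $d$ binary covariates, of which a fixed number are confounders and the rest are independent noise. Each node examines $m=d^{\gamma+o(1)}$ random covariates, with $\gamma<1$. Each of the $K$ trees has depth $k$ and sees a fraction $\rho$ of the data, and the bootstrap behaves as $\rho=1/2$.

Averaging these trees removes none of the confounding. Their consensus obeys a zero–one law. If $m$ exceeds $d^{(1+\rho)/2}$ and $K$ exceeds $2^k(d/m)^2$, each by a power of $d$, an explicit threshold recovers the confounder strata exactly and gives a semiparametrically efficient estimate of the average treatment effect (ATE). If either quantity falls short by a power of $d$, then at every threshold the matched sets are asymptotically independent of the confounders. Bootstrap forests therefore need about $d^{3/4}$ candidates per node. No splitting rule works for $\gamma<1/2$, while the customary $m=\sqrt d$ gives consistency when subsamples are small enough.

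**Keywords:** Causal Forest, Random Forest Proximity, Limit Inferior Leaf Interval, Average Treatment Effect, Zero–one Law

## 1 Introduction

Estimating a causal effect from observational data requires comparing treated and control instances that agree on the confounders. When a few confounders are hidden among many covariates, the right notion of agreement has to be learned. Random forests (Breiman, 2001) supply one: the proximity of two instances is the fraction of trees in which they share a leaf (Breiman and Cutler, 2003).

Three lines of work bear on whether this proximity can be trusted. The first uses it for causal inference. Iacus and Porro (2004) match through random recursive partitions, Zhao et al. (2016) and Gao et al. (2021) match on forest proximities, and Shen et al. (2025) balance features of the forest kernel. Dong et al. (2025) propose LILI clustering, which matches two instances when they share a leaf in enough trees. They argue that the trees of a causal forest (Wager and Athey, 2018) repeat one another's errors, and that a consensus corrects what an average cannot. Their theory keeps the dimension fixed and leaves a wide range of thresholds undecided.

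The second line studies forests as kernels (Lin and Jeon, 2006; Scornet, 2016; Olson and Wyner, 2018). Its explicit descriptions of the kernel concern simplified splitting rules.

The third proves high-dimensional consistency of greedy trees and their averages (Syrgkanis and Zampetakis, 2020; Chi et al., 2022; Klusowski and Tian, 2024; Tan et al., 2024). These guarantees need a typical path to encounter the relevant covariates. For example, Klusowski and Tian (2024) assume $km/d\to\infty$. Niu (2026) shows that such access also governs causal forests, and Nakayama (2027) proves failure results at fixed sample size. Mei et al. (2024) express the variance of a forest through the splits shared by two trees, but their population splitting rule does not fit sampling noise.

We study the regime $km/d\to0$, which contains the choice $m=\sqrt d$. Here almost every leaf ignores every confounder. The main contributions are as follows:

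- We find sharp thresholds, in both the number of candidates and the number of trees, for proximities of sample CART trees to identify the confounders (Theorem 9).
- We show that LILI is efficient above these thresholds, although the average of the same trees remains fully confounded (Lemma 2 and Theorem 10).
- We compute how often greedy trees repeat a spurious split, which is the source of the exponent $(1+\rho)/2$ (Theorem 8).
- We prove a barrier at $m=\sqrt d$ for every splitting rule, and find the limiting proximity at that barrier for small subsamples (Corollary 7 and Theorem 12).

To our knowledge, these are the first matching success and failure conditions for the proximities of greedy forests in high dimensions.

Section 2 describes the model. Section 3 studies LILI under an arbitrary splitting rule, and Section 4 treats CART. Section 5 discusses hyperparameters, and Section 6 concludes. All proofs are in the Appendix.

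**Notation.** Limits are taken as $d\to\infty$. A quantity is *negligible* if it is $O(d^{-A})$ for every fixed $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $a\lesssim b$ if $a\le b\log^C d$ for a constant $C$ and all large $d$. For a sign vector $z$, put $z_B=\prod_{i\in B}z_i$. A bold vector with subscript $\mathcal S$ is the subvector indexed by $\mathcal S$.

## 2 Preliminaries

An instance consists of a treatment $T\in\{0,1\}$, covariates $\mathbf X\in\{-1,1\}^d$ and an outcome $Y=Y(T)$. We make three assumptions.

- *Sparsity.* There is an unknown set $\mathcal S$ of confounders, of fixed size $r\ge1$. The law of $(\mathbf X_{\mathcal S},T,Y(0),Y(1))$ does not depend on $d$. The remaining *noise* coordinates are independent uniform signs, independent of this vector.
- *Identification.* $T$ is independent of $(Y(0),Y(1))$ given $\mathbf X_{\mathcal S}$, and every value of $(\mathbf X_{\mathcal S},T)$ has positive probability.
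- *Nondegeneracy.* Outcomes are bounded, $\operatorname{Var}(Y\mid\mathbf X_{\mathcal S})>0$ almost surely, and $\operatorname{Cov}(Y,X_j)\ne0$ for all $j\in\mathcal S$.

The confounders may be dependent and may interact. The ATE and the unadjusted contrast are
$$\tau=E[Y(1)-Y(0)],\qquad \tau_0=E[Y\mid T=1]-E[Y\mid T=0].$$
An estimator that converges to $\tau_0$ has removed none of the confounding.

The forest $\Theta_K$ consists of $K$ trees, independent given the data and grown by the following rules.

- *Honesty.* Splits use a training sample $\mathcal D$ of $n$ i.i.d. instances. Effects are estimated on an independent sample of the same size.
- *Data sampling.* Each tree uses either a uniform subsample of size $s_n$ with $s_n/n\to\rho\in[0,1]$, or a bootstrap sample. For the bootstrap we set $s_n=n$ and $\rho=1/2$. The vector $W$ records the multiplicities of the training instances.
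- *Feature sampling.* Each node independently draws a uniform ordered list of $m$ distinct coordinates.
- *Greedy split.* Among the listed coordinates not yet used on its path, the node chooses the one with the largest *gain*, the reduction in the $W$-weighted sum of squares of $Y$. Ties follow the list order. A split with an empty child has gain zero.
- *Depth.* Every leaf has depth $k\ge1$.

The gain is the CART criterion, also used in the experiments of Dong et al. (2025). Breiman's feature sampling takes the place of their random-split rule. Throughout, for constants $C_0$ and $0<\gamma<1$,
$$m=d^{\gamma+o(1)},\qquad 2^k\log^5d\le s_n\le n\le d^{C_0}.\tag{1}$$
This covers all depths from stumps to trees with polylogarithmic leaves, and allows $d\gg n$. It implies $k=O(\log d)$. We abbreviate
$$\eta=\frac{km}{d}=d^{\gamma-1+o(1)},\qquad \lambda=K2^{-k}.$$

## 3 Limit Inferior Leaf Intervals in High Dimensions

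In this section the greedy split may be replaced by any rule that selects an unused listed coordinate using $\mathcal D$, $W$ and the lists at the node and its ancestors. Let $J_b(\mathbf x)$ be the set of coordinates on the path of $\mathbf x$ in tree $b$, and write $J(\mathbf x)$ for a generic tree.

**Definition 1.** Let $N(\mathbf x,\mathbf y)$ be the number of trees in which $\mathbf x$ and $\mathbf y$ share a leaf. The LILI of $\mathbf x$ at threshold $h\le K$ is
$$I(\mathbf x,h)=\{\mathbf y:N(\mathbf x,\mathbf y)\ge h\}.$$

The tolerance function $f$ of Dong et al. (2025) corresponds to $h=\lfloor K-f(K)\rfloor+1$. Nearest-neighbor sets for the proximity have the same form, with $h$ depending on the data.

The averaged causal forest instead takes the treated-minus-control mean in each leaf, set to zero if a group is missing. It then averages over trees and estimation instances. Its failure is an elementary case of the lack of access discussed above.

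**Lemma 2.** *For every choice of $K$, the averaged causal forest converges in probability to $\tau_0$.*

To understand the counts, define $q_{\mathbf x}(B)=P(B\subseteq J(\mathbf x)\mid\mathcal D)$ and $q_{\mathbf x}(i)=q_{\mathbf x}(\{i\})$. The lists along a path are independent, and the elements of $B$ must be listed at distinct levels. Hence
$$q_{\mathbf x}(B)\le\eta^{|B|}.\tag{2}$$
In the terminology of Talagrand (2010), the path is a spread random set.

**Definition 3.** Given $\mathcal D$, let $\pi_i$ be the probability that the root splits on $i$. Let $\bar q_i=E[q_{\mathbf X}(i)\mid\mathcal D]$ for a fresh $\mathbf X$. The *repetition indices* are
$$V_0=\sum_{i\notin\mathcal S}\pi_i^2,\qquad V=\sum_{i\notin\mathcal S}\bar q_i^{\,2}.$$

Thus $V$ is the expected number of noise coordinates shared by two independent random paths. By Cauchy–Schwarz and (2), $1/(2d)\le V_0\le V\le k\eta$ for large $d$.

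**Lemma 4.** *Given $\mathcal D$, for independent fresh $\mathbf X,\mathbf X'$, w.o.p.*
$$\left|\frac{N(\mathbf X,\mathbf X')}{\lambda}-1-\sum_{j\in\mathcal S}q_{\mathbf X}(j)X_jX'_j\right|\lesssim \eta^2+\sqrt V+\lambda^{-1/2}+\lambda^{-1}.$$
*The bounds are uniform in $\mathcal D$.*

The confounders contribute at most order $\eta$, and they compete with repeated spurious splits and Monte Carlo error. An upper bound on these errors cannot prove failure, particularly at extreme thresholds. For that purpose we bracket the count between two counts that ignore $\mathbf y_{\mathcal S}$.

Call tree $b$ *clean* at $\mathbf x$ if $J_b(\mathbf x)\cap\mathcal S=\emptyset$. Let $N^+(\mathbf x,\mathbf y)$ count the trees for which $\mathbf x$ and $\mathbf y$ agree on $J_b(\mathbf x)\setminus\mathcal S$, and let $N^-(\mathbf x,\mathbf y)$ count the clean trees among them. With $I_h^\pm=\{\mathbf y:N^\pm(\mathbf x,\mathbf y)\ge h\}$, we have
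$$I_h^-\subseteq I(\mathbf x,h)\subseteq I_h^+.$$

**Definition 5.** LILI is *blind* if there is $c>0$ with the following property. For every fixed $A$, with probability tending to one over the forest and a fresh center $\mathbf X$,
$$P(I_h^+)\le(1+d^{-c})P(I_h^-)+d^{-A}\qquad\text{for all }h.$$
Here $P(I)$ denotes the covariate probability of the set $I$.

Under blindness, conditioning on any LILI of at least inverse-polynomial probability changes the law of $(\mathbf X_{\mathcal S},T,Y)$ by $o(1)$ in total variation. A matched instance is then no better than a random one.

**Theorem 6.** *Fix $\delta>0$. LILI is blind if, with probability tending to one,*

*(a) $V_0\ge d^\delta\eta^2$, or*

*(b) $\lambda\eta^2\le d^{-\delta}$ and $V\le d^\delta\eta^2$.*

**Corollary 7.** *If $\gamma<1/2$, LILI is blind for every splitting rule and every number of trees.*

In the opposite direction, Lemma 4 suggests placing the threshold just below the largest count.

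> **Algorithm 1: LILI estimation**
>
> 1. Compute $N(\mathbf X_a,\mathbf X_{a'})$ for all pairs of estimation instances.
> 2. Choose $h$. The default is $\hat h=\max_{a\ne a'}N(\mathbf X_a,\mathbf X_{a'})-\lambda\eta$.
> 3. Retain instance $a$ if $I(\mathbf X_a,h)$ contains both treatment groups. Let $\hat\tau_a$ be the difference of their mean outcomes.
> 4. Return the average $\widehat{ATE}$ of $\hat\tau_a$ over retained instances, or zero if there are none.

The default threshold requires no knowledge of $\mathcal S$, $r$ or the effect sizes. Dong et al. (2025) remove instances sequentially to make the clusters disjoint, whereas we keep each instance's own LILI. The two procedures coincide whenever the LILIs partition the sample.

## 4 Theoretical Analysis

From now on the trees use the greedy split. A noise coordinate needs a standardized score of about $\sqrt{2\log m}$ to win at a node. Its root scores in two trees have correlation about $\rho$, because the trees share data. If it is listed at both roots, it therefore wins twice with probability about $m^{-2/(1+\rho)}$, compared with $m^{-2}$ for independent data. The next theorem makes this precise and shows that deeper nodes do not change the exponent.

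**Theorem 8.** *Let $\kappa=1-2\gamma/(1+\rho)$ and fix $\epsilon>0$. With probability tending to one:*

1. *$V\le d^{\kappa+\epsilon}\eta^2$;*
2. *if $\kappa>0$, then $V_0\ge d^{\kappa-\epsilon}\eta^2$;*
3. *$q_{\mathbf x}(j)=(1+o(1))\eta$, uniformly in $\mathbf x$ and $j\in\mathcal S$.*

Combining this with Section 3 gives the main result.

**Theorem 9 (Zero–one law).** *Fix $\delta>0$.*

1. *If $\gamma>(1+\rho)/2$ and $K\ge d^\delta\,2^k(d/m)^2$, then*
$$\max_{a\ne a'}\left|\frac{N(\mathbf X_a,\mathbf X_{a'})-\lambda}{\lambda\eta}-\langle\mathbf X_{a,\mathcal S},\mathbf X_{a',\mathcal S}\rangle\right|\overset{P}{\to}0.$$
*With probability tending to one, the LILIs at $\hat h$ partition the estimation sample exactly by the value of $\mathbf X_{\mathcal S}$.*
2. *If $\gamma<(1+\rho)/2$ or $K\le d^{-\delta}\,2^k(d/m)^2$, then LILI is blind.*

In the first case, the centered and scaled proximity matrix converges off the diagonal to the Gram matrix of the confounders. The two cases have opposite consequences for estimation.

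**Theorem 10.** *In case 1 of Theorem 9, run Algorithm 1 with $\hat h$, exchange the two samples and repeat, and let $\hat\tau$ be the average of the results. Then*
$$\sqrt{2n}\,(\hat\tau-\tau)\Rightarrow\mathcal N(0,\operatorname{Var}\varphi),$$
*where*
$$\varphi=\mu_1-\mu_0-\tau+\frac{T(Y-\mu_1)}{e}-\frac{(1-T)(Y-\mu_0)}{1-e},$$
*$\mu_t=E[Y\mid T=t,\mathbf X_{\mathcal S}]$ and $e=P(T=1\mid\mathbf X_{\mathcal S})$.*

*In case 2 of Theorem 9, the following hold.*

*(a) Let the thresholds depend arbitrarily on the data and on the instance. If, for some $M\to\infty$, all but $o_P(n)$ instances have at least $M$ sample members in their LILI, then $\widehat{ATE}\overset{P}{\to}\tau_0$.*

*(b) Let $h$ be any threshold determined by $\mathcal D$ and the forest, and let $U$ be the fraction of instances retained. Then $E[U(\widehat{ATE}-\tau_0)]\to0$.*

The variance $\operatorname{Var}\varphi$ is the efficiency bound of Hahn (1998), even for an analyst who knows $\mathcal S$. Part (b) covers small clusters: when $\tau\ne\tau_0$, no such threshold is consistent while retaining a nonvanishing fraction of the sample.

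## 5 Hyperparameter Analyses

**Resampling.** Table 1 evaluates the threshold. Below it, adding trees does not help.

*Table 1: Critical number of candidates per node.*

| Resampling scheme | $\rho$ | Critical $m$ |
|---|---|---|
| Subsample with $s_n=o(n)$ | $0$ | $d^{1/2}$ |
| Bootstrap, or 50% subsample | $1/2$ | $d^{3/4}$ |
| 80% subsample | $4/5$ | $d^{9/10}$ |
| No resampling | $1$ | no $\gamma<1$ suffices |

**Tolerance.** The successful threshold is $(1+o(1))K2^{-k}$, which lies in the range left undecided by Dong et al. (2025). The small tolerances that they recommend in fixed dimension, such as $f(K)=\sqrt K$, do not work here.

**Proposition 11.** *Suppose $f(K)=o(K)$. With probability tending to one, the LILI of a given estimation instance either equals $I_h^-$ or contains no other instance.*

**The choice $m=\sqrt d$.** With the bootstrap, this choice is blind. With sufficiently small subsamples, it puts signal and noise on the same scale, which is enough for consistency.

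**Theorem 12.** *Suppose $m/\sqrt d\to\zeta\in(0,\infty)$, the subsample size satisfies $s_n=o(n/\sqrt d)$, and $\lambda k^2/d\to\infty$. For independent fresh $\mathbf X,\mathbf X'$,*
$$\frac{\sqrt d}{k}\left(\frac{N(\mathbf X,\mathbf X')}{\lambda}-1\right)=\zeta\langle\mathbf X_{\mathcal S},\mathbf X'_{\mathcal S}\rangle+\frac1{\sqrt d}\sum_{i\notin\mathcal S}X_iX_i'+o_P(1).$$
*Moreover, there is a sequence $t_d\to\infty$ for which the threshold $h=\lambda(1+t_dk/\sqrt d)$ gives $\widehat{ATE}\overset{P}{\to}\tau$.*

## 6 Conclusion

A consensus of greedy trees can remove all confounding when their average removes none. It succeeds when the rare splits on confounders outweigh the spurious splits that the trees repeat, and the balance changes at $m=d^{(1+\rho)/2}$.

The results assume binary covariates, independent noise, a common depth and marginally visible confounders. The failure results concern thresholds on co-occurrence counts. They do not apply to other uses of the data, such as marginal screening, which succeeds in this model. We have also not analyzed sequential removal when LILIs overlap. Continuous covariates, fully grown trees and the critical window for $\rho>0$ remain open.

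## Appendix A

Besides the inequalities of Hoeffding, Bernstein and Chernoff, we use three standard facts.

- *Bonami's inequality* (O'Donnell, 2014, Chapter 9): if $F=\sum_B\hat F(B)z_B$, $z$ is uniform and $p\ge2$, then $\|F\|_p^2\le\sum_Bp^{|B|}\hat F(B)^2$.
- *Harris's inequality* (Harris, 1960): increasing events are nonnegatively correlated under a product measure.
- A binomial variable $Z$ satisfies $P(Z\ge t)\le2^{-t}$ for $t\ge6EZ$.

Set $p=\lceil\log^2d\rceil$. By Markov's inequality, $|F|\le 3\|F\|_p$ w.o.p. The same inequality shows that if an event holds w.o.p., then its conditional failure probability, given any of the variables, is negligible w.o.p. We use this, and polynomial union bounds, without further comment.

### Proof of Lemma 2

Fix a tree and an estimation instance. By (2), the tree is clean at that instance with probability at least $1-r\eta$. Every other instance then joins its leaf independently with probability $2^{-k}$, independently of its treatment and outcome. Since $n2^{-k}\to\infty$, the leaf contrast converges to $\tau_0$ in probability, and in $L^1$ by boundedness. Averaging over trees and instances preserves the $L^1$ bound. ∎

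### Proof of Lemma 4

Condition on $\mathcal D$. We first show that, w.o.p.,
$$q_{\mathbf X}(i)\le C(\bar q_i+d^{-3})\qquad\text{for all }i\notin\mathcal S.\tag{3}$$

Condition also on $\mathbf X_{\mathcal S}=\sigma$. The $p$th moment of $q_{\mathbf X}(i)$ is the probability that $i$ lies on the path of $\mathbf X$ in each of $p$ independent trees. Reveal the first $b-1$ trees and the noise coordinates of $\mathbf X$ on their paths. These coordinates form a set $Q$ with $|Q|\le pk$, and the other noise coordinates remain uniform.

In any fixed further tree, this conditioning multiplies the probability of a leaf with path $J$ by at most $2^{|J\cap Q|}$. Let $\widetilde{\mathbf X}$ be fresh with $\widetilde{\mathbf X}_{\mathcal S}=\sigma$. By (2), for any $L$, the conditional probability of $i\in J_b(\mathbf X)$ is at most
$$E\left[2^{|J(\widetilde{\mathbf X})\cap Q|}\mathbf 1\{i\in J(\widetilde{\mathbf X})\}\right]\le\frac{2^L\bar q_i}{P(\mathbf X_{\mathcal S}=\sigma)}+\sum_{v>L}(2pk\eta)^v.$$
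For a large constant $L$, the last sum is at most $d^{-3}$. Multiplying over $b$ bounds the $p$th moment and proves (3). Since $V\ge1/(2d)$, we obtain $\sum_{i\notin\mathcal S}q_{\mathbf X}(i)^2=O(V)$.

Fix an $\mathbf x$ satisfying (3), and put $z_i=x_iX_i'$. Then
$$G:=2^kP(\mathbf x,\mathbf X'\text{ share a leaf}\mid\mathbf X')=E_J\prod_{i\in J(\mathbf x)}(1+z_i)=\sum_Bq_{\mathbf x}(B)z_B.\tag{4}$$
The terms with $B\subseteq\mathcal S$ and $|B|\ge2$ total $O(\eta^2)$. For the terms containing a noise coordinate,
$$\sum_{|B|=v,\ B\not\subseteq\mathcal S}q_{\mathbf x}(B)^2\le\min\left\{k^{v-1}\sum_{i\notin\mathcal S}q_{\mathbf x}(i)^2,\ (k\eta)^v\right\}.$$
The first bound uses $q_{\mathbf x}(B)\le q_{\mathbf x}(i)$ for $i\in B$, together with $\sum_{B\ni i,|B|=v}q_{\mathbf x}(B)=\binom{k-1}{v-1}q_{\mathbf x}(i)$. The second uses (2).

Apply the first bound up to a large constant degree and the second beyond it. By Bonami's inequality, the sum of these terms has squared $L^p$ norm $\lesssim V$ under uniform $z$. The actual law of $z$ has density at most $2^r$, so the sum is $\lesssim\sqrt V$ in absolute value w.o.p. In particular $G\le2$.

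Given the two points, $N$ is binomial with mean $\lambda G$. Bernstein's inequality gives $|N-\lambda G|\le\sqrt\lambda\log d+\log^2d$ w.o.p. ∎

**Lemma 13.** *Let $\nu$ be a finite measure on sets of at most $k$ coordinates, with total mass $|\nu|$. Suppose $\nu\{J\supseteq B\}\le\alpha\eta^{|B|}$ for all $B$, including $B=\emptyset$. For uniform $w$, w.o.p.,*
$$\int\prod_{i\in J}(1+w_i)\,d\nu(J)=|\nu|+o(\alpha),$$
*uniformly in $\nu$.*

*Proof.* The Fourier coefficients of the integral are $\nu\{J\supseteq B\}$. By Bonami's inequality, its nonconstant part has squared $L^p$ norm at most
$$\alpha\sum_{B\ne\emptyset}(p\eta)^{|B|}\nu\{J\supseteq B\}\le\alpha^2\big((1+p\eta)^k-1\big)=o(\alpha^2).\qquad∎$$

### Proof of Theorem 6

Condition on a training sample satisfying (a) or (b). All estimates below are uniform in that sample. If $K\le d^{(1-\gamma)/2}$, all trees are clean with probability at least $1-Kr\eta\to1$, and then $I_h^+=I_h^-$. Assume from now on that $K$ is larger. It suffices to consider integer $h$.

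For the center $\mathbf X$ and a fresh $\mathbf X'$, let $w=(X_iX'_i)_{i\notin\mathcal S}$. It is independent of the center and the forest, with uniform law $\mu$. Say that tree $b$ is *on* at $w$ if $w_i=1$ for all $i\in J_b(\mathbf X)\setminus\mathcal S$. Then $N^-(w)$ counts the clean trees that are on, and $R(w)=N^+(w)-N^-(w)$ counts the other trees that are on. Put
$$H(h)=\mu(N^-\ge h),\qquad \widetilde H=H+d^{-A-1},\qquad\epsilon=\tfrac18\min(\delta,1-\gamma).$$
It suffices to show, with probability tending to one and for all $h$, that
$$\mu(N^+\ge h)\le(1+d^{-\epsilon/3})\widetilde H(h)+\text{a negligible term independent of }h.\tag{5}$$

For each $j\in\mathcal S$, apply Lemma 13 with $\alpha=\eta$ to the law of $J\setminus\mathcal S$ restricted to $\{j\in J\}$. This gives a set $\Omega$, depending on the center but not on the sampled trees, such that $\mu(\Omega^c)$ is negligible and
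$$P(\text{a tree is not clean and is on at }w)\le p_0:=r2^{r+1-k}\eta\qquad(w\in\Omega).\tag{6}$$
Thus $Kp_0=O(\lambda\eta)$, and w.o.p.
$$R(w)\le R_0:=\lceil6Kp_0+\log^2d\rceil.\tag{7}$$

*Step 1: regularity of $H$ when $\lambda\le\eta^{-2}$.* In this case $K$ is polynomial in $d$. Let $K^-$ be the number of clean trees and $\lambda^-=2^{-k}K^-$. W.o.p., $K-K^-\le6r\eta K+\log^2d$. Since $N^-\le N$, Lemma 4 provides a nonrandom $\Gamma$ with
$$1\le\Gamma\lesssim\lambda(\eta+\sqrt V)+\sqrt\lambda+1\tag{8}$$
such that $\mathcal E=\{N^->\lambda^-+\Gamma\}$ has negligible $\mu$-measure w.o.p. We have $\Gamma=o(K)$, so $K^--\lambda^--\Gamma\ge K/3$.

We use the size-bias identity familiar from Poisson approximation (Barbour et al., 1992). Let $N^-_b$ be the clean count with tree $b$ omitted. For $1\le h\le\lambda^-+\Gamma+1$, Harris's inequality gives
$$\begin{aligned}
\int N^-\mathbf 1\{N^-\ge h\}\,d\mu
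&=\sum_{b\text{ clean}}\mu(b\text{ on},\ N^-_b\ge h-1)\\
&\ge2^{-k}\sum_{b\text{ clean}}\mu(N_b^-\ge h-1)\\
&=\lambda^-H(h)+2^{-k}(K^--h+1)\,\mu(N^-=h-1).
\end{aligned}$$
The left side is at most $(\lambda^-+\Gamma)H(h)+K\mu(\mathcal E)$. Hence $(\lambda/3)\mu(N^-=h-1)\le\Gamma\widetilde H(h)$. This also holds for every other integer $h$, because then $\mu(N^-=h-1)\le\mu(\mathcal E)$. Therefore, w.o.p.,
$$\widetilde H(h-1)\le\Lambda\widetilde H(h)\quad\text{for all }h,\qquad\Lambda=1+3\Gamma/\lambda.\tag{9}$$

*Step 2: the case $\lambda\eta\le d^{-\epsilon}$.* Step 1 applies. If $N^-(w)<h\le N^+(w)$, then $R(w)\ge1$ and, by (9), $\widetilde H(N^-(w))\le\Lambda^{R(w)}\widetilde H(h)$. Consequently, for all $h$,
$$\mu\big(\Omega\cap\{N^-<h\le N^+\}\big)\le Z\widetilde H(h),\qquad Z=\int_\Omega\frac{\Lambda^R\mathbf 1\{R\ge1\}}{\widetilde H(N^-)}\,d\mu.$$

Fix the center, and let $p_1$ be the probability that a tree is not clean. We may assume $p_1>0$. Condition on which trees are clean and on their paths, which determines $N^-$ and $H$. By (6), for $w\in\Omega$ the conditional mean of $\binom{R(w)}v$ is at most $\binom{K-K^-}{v}(p_0/p_1)^v$. Since $\mu(H(N^-)\le t)\le t$ for all $t\geq 0$,
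$$\int\frac{d\mu}{\widetilde H(N^-)}\le\int_0^1\frac{dt}{t+d^{-A-1}}=O(\log d).$$
Now use $\Lambda^R\mathbf 1\{R\ge1\}\le\sum_{v\ge1}\binom Rv\Lambda^v$ and $E\binom{K-K^-}{v}=\binom Kv p_1^v$ to get
$$EZ\le O(\log d)\big((1+\Lambda p_0)^K-1\big).$$
By (8), $K\Lambda p_0=O(\eta(\lambda+\Gamma))\lesssim\lambda\eta+\eta\lesssim d^{-\epsilon}$. Markov's inequality gives (5).

In the remaining cases $\lambda\eta>d^{-\epsilon}$, so $R_0\lesssim d^\epsilon\lambda\eta$.

*Step 3: hypothesis (b).* Step 1 applies. By (7) and (9), $\mu(N^+\ge h)\le\Lambda^{R_0}\widetilde H(h)$ up to a negligible term. By (8),
$$R_0\log\Lambda\lesssim d^\epsilon\eta\Gamma\lesssim d^\epsilon\left(d^{\delta/2}\lambda\eta^2+\sqrt{\lambda\eta^2}+\eta\right)\lesssim d^{-3\epsilon}.$$
This proves (5).

*Step 4: hypothesis (a).* We compensate for the loss of all non-clean trees by a small change in the law of $w$, in the spirit of the enhancement arguments of percolation (Aizenman and Grimmett, 1991). Put $\epsilon_i=d^{-\epsilon}\pi_i/\sqrt{V_0}$. Obtain $w'$ by changing each coordinate with $w_i=-1$ to $+1$, independently with probability $\epsilon_i$.

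The law of $w'$ has density $\prod_i(1+\epsilon_iw_i')\le\exp(\sum_i\epsilon_iw'_i)$ with respect to $\mu$. Since $\sum_i\epsilon_i^2=d^{-2\epsilon}$, Hoeffding's inequality bounds the exponent by $d^{-\epsilon/2}$ w.o.p. Thus, uniformly over sets $\mathcal B$,
$$P(w'\in\mathcal B)\le\exp(d^{-\epsilon/2})\mu(\mathcal B)+\text{a negligible term}.\tag{10}$$

Let $\mathcal F$ be the set of changed coordinates, and put $g=d^{-\epsilon}\sqrt{V_0}\ge d^{3\epsilon}\eta$. The sum $\sum_i\pi_i\mathbf 1\{i\in\mathcal F\}$ has independent terms bounded by $\eta$ and mean $g/2$. It is therefore at least $g/4$ w.o.p.

For $i\notin\mathcal S$, consider the law of $J\setminus\{i\}$ restricted to clean trees with root $i$. The lists below the root are independent of the root split. Hence this measure has mass at least $(1-r\eta)\pi_i$ and satisfies Lemma 13 with $\alpha=\pi_i$. W.o.p. in $w$, for all such $i$,
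$$P(\text{root }i,\ \text{clean},\ w=1\text{ on }J\setminus\{i\}\mid w)=2^{1-k}(1+o(1))\pi_i\ge2^{-k}\pi_i.$$

These events are disjoint. For $i\in\mathcal F$, each describes a clean tree that is off at $w$ and on at $w'$. No tree is switched off. Given the center and $(w,w')$, the difference $N^-(w')-N^-(w)$ is therefore binomial, w.o.p. with mean at least $\lambda g/4\ge d^{2\epsilon}/4$. So, w.o.p.,
$$N^-(w')-N^-(w)\ge d^{3\epsilon}\lambda\eta/8\ge R_0\ge R(w).$$
Thus $N^+(w)\le N^-(w')$ w.o.p. Conditioning on the forest and center and applying (10) proves (5) for all $h$ at once. ∎

### Proof of Corollary 7

We have $V_0/\eta^2\ge1/(2d\eta^2)=d^{1-2\gamma+o(1)}$, so Theorem 6(a) applies. ∎

The proof of Theorem 8 needs two further lemmas.

**Lemma 14.** *Let $\xi$ be a uniform sign vector. Let $u,u'$ be unit vectors with $\langle u,u'\rangle\to\varrho\in[0,1]$. Suppose $t\to\infty$ and $t(\|u\|_\infty+\|u'\|_\infty)\to0$. Then*
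$$P(\langle u,\xi\rangle\ge t,\ \langle u',\xi\rangle\ge t)\ge\exp\left(-(1+o(1))\frac{t^2}{1+\varrho}\right).$$

*Proof.* Fix $\epsilon>0$. Let $Q$ be the product law on sign vectors with mean $(1+\epsilon)t(u+u')/(1+\varrho)$. Under $Q$, both scores have mean $(1+\epsilon+o(1))t$ and variance at most one. The event $\mathcal B$ in question therefore has $Q(\mathcal B)\to1$. The coordinate means tend uniformly to zero, so
$$\mathrm{KL}(Q\|P)=(1+o(1))(1+\epsilon)^2t^2/(1+\varrho).$$
Data processing gives $\mathrm{KL}(Q\|P)\ge Q(\mathcal B)\log(1/P(\mathcal B))-\log2$. Let $\epsilon\downarrow0$. ∎

Let $\xi_i\in\{-1,1\}^n$ be training column $i$. A *cell* is a subcube. For a cell $D$, let $\bar Y_D$ be its $W$-weighted mean outcome, and let $u_D$ be the unit vector in the direction of
$$\big(W_a(Y_a-\bar Y_D)\mathbf 1\{\mathbf X_a\in D\}\big)_{a\le n}.$$
Set $u_D=0$ if this direction is undefined. Define $u_D'$ in the same way from independent multiplicities $W'$.

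**Lemma 15.** *There is an event $\mathcal G$, determined by $(\mathcal D,W,W')$ and holding w.o.p., on which the following hold for both resamples, uniformly over cells fixing fewer than $k$ coordinates.*

1. *$u_D$ is a unit vector with $\|u_D\|_\infty=O(\log^{-3/2}d)$.*
2. *$|\langle u_D,u'_{D'}\rangle|\le\rho+o(1)$. If both cells are the root, the inner product is $\rho+o(1)$.*
3. *The gain of an unused noise coordinate $i$ is $c_D(1+o(1))\langle u_D,\xi_i\rangle^2$, where $c_D>0$ does not depend on $i$.*
4. *If $D$ fixes only noise coordinates, every confounder has larger gain than every noise coordinate.*

*Proof.* Put $\beta=1$ for subsampling and $\beta=2$ for the bootstrap. W.o.p., all multiplicities are at most $\log d$, both $\|W\|^2$ and $\|W'\|^2$ equal $(\beta+o(1))s_n$, and $\langle W,W'\rangle=(\rho\beta+o(1))s_n$. For subsampling this is the hypergeometric Hoeffding bound. Bootstrap multiplicities are independent Poisson$(1)$ variables conditioned on an event of probability of order $n^{-1/2}$. For them, truncate at $\log d$ and apply Bernstein's inequality.

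Condition on such multiplicities. Let $\omega$ be one of $W,W',W^2,W'^2,WW'$, with products taken coordinatewise, and let $v\in\{0,1,2\}$. A cell fixing at most $k$ coordinates has $P(D)\ge c2^{-k}$. By Bernstein's inequality and (1),
$$\left|\sum_a\omega_a\big(Y_a^v\mathbf 1\{\mathbf X_a\in D\}-E[Y^v\mathbf 1_D]\big)\right|\le\frac{s_nP(D)}{\log^{1/4}d}$$
fails with probability at most $2\exp(-c\log^{5/2}d)$. There are $\exp(O(\log^2d))$ such cells, so all these bounds hold together w.o.p. Let $\mathcal G$ be the event that they and the multiplicity estimates hold.

On $\mathcal G$, we have $\bar Y_D=E[Y\mid D]+o(1)$ and
$$\sum_{\mathbf X_a\in D}\omega_a(Y_a-\bar Y_D)^2=P(D)\left(\operatorname{Var}(Y\mid D)\sum_a\omega_a+o(s_n)\right).\tag{11}$$
The conditional variances are bounded below by nondegeneracy. Taking $\omega=W^2$ gives part 1. For part 2, apply Cauchy–Schwarz with weights $W_aW'_a$, and compare (11) for $\omega=WW'$ with (11) for $W^2$ and $W'^2$. At the root the two resamples have the same mean up to $o(1)$, and (11) gives the stated limit directly.

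If $n_D$ is the total weight in $D$ and $\bar\xi_i$ is the weighted mean of column $i$ there, the gain equals
$$\frac{\big(\sum_{\mathbf X_a\in D}W_a(Y_a-\bar Y_D)\xi_{ia}\big)^2}{n_D(1-\bar\xi_i^2)}.$$
For unused noise coordinates, $\bar\xi_i=o(1)$ on $\mathcal G$. This gives part 3. In the situation of part 4, the gain divided by $n_D$ is $\operatorname{Var}(E[Y\mid X_i])+o(1)$. This variance is positive for confounders and zero for noise coordinates. ∎

### Proof of Theorem 8

Let $\varepsilon>0$ be small and fixed.

*Part 1.* Fix $\mathbf x$ and $i\notin\mathcal S$. Generate the path of $\mathbf x$ from independent lists $\mathcal M_0,\dots,\mathcal M_{k-1}$. Let $D_0,\dots,D_{k-1}$ be the nodes obtained from the same lists with $i$ deleted. These nodes and their vectors $u_{D_l}$ do not depend on $\xi_i$. The actual path follows them until it selects $i$. A related path coupling appears in Tan et al. (2024).

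W.o.p., at least $m/2$ members of $\mathcal M_l$ lie outside $\mathcal S\cup\{i\}$ and all earlier lists. Given the lists, their columns are independent of one another and of $u_{D_l}$. Whenever $u_{D_l}$ satisfies Lemma 15(1), Lemma 14 with $u=u'$ shows that each of their scores exceeds $\sqrt{2(1-\varepsilon)\log m}$ with probability at least $m^{-1+\varepsilon/2}$. Hence w.o.p. one of them does. By Lemma 15(3), outside a negligible event, selecting $i$ at level $l$ requires
$$i\in\mathcal M_l,\qquad|\langle u_{D_l},\xi_i\rangle|\ge t:=\sqrt{2(1-2\varepsilon)\log m}.$$

Apply the same argument to a second tree at level $l'$. On $\mathcal G$, the two vectors $u,u'$ satisfy $|\langle u,u'\rangle|\le\rho+\varepsilon$. This inequality and the lists do not involve $\xi_i$. Condition on everything except $\xi_i$, and suppose the inequality holds. Hoeffding's inequality for the four vectors $\pm u\pm u'$ gives
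$$P\big(|\langle u,\xi_i\rangle|\ge t,\ |\langle u',\xi_i\rangle|\ge t\big)\le4\exp\left(-\frac{t^2}{1+\rho+\varepsilon}\right).$$
Both lists contain $i$ with probability $(m/d)^2$. Summing over $l,l'$ yields, uniformly in $\mathbf x$ and $i$,
$$Eq_{\mathbf x}(i)^2\le4\eta^2m^{-2(1-2\varepsilon)/(1+\rho+\varepsilon)}+\text{a negligible term}.$$
Jensen's inequality and summation over $i$ give $EV\le d^{\kappa+o(1)}\eta^2$, since $\varepsilon$ is arbitrary. Markov's inequality proves part 1.

*Part 2.* Let $u$ be the root vector. It depends only on $W$ and the training outcomes $\mathcal Y$. Put
$$t=\sqrt{2(1+\varepsilon)\log m},\qquad\psi_i=P(\langle u,\xi_i\rangle\ge t\mid\mathcal D).$$
Given $\mathcal Y$, the variables $\psi_i$, $i\notin\mathcal S$, are i.i.d. in $[0,1]$. Their second moment is the probability that two independent resamples both give a score of at least $t$. At the root, parts 1 and 2 of Lemma 15 involve only $(\mathcal Y,W,W')$. Lemma 14 therefore gives, w.o.p.,
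$$E[\psi_i^2\mid\mathcal Y]\ge m^{-2(1+\varepsilon)/(1+\rho)-o(1)}.$$
Take $3\varepsilon<\kappa$. The conditional mean of $\sum_i\psi_i^2$ diverges and bounds its conditional variance. So, with probability tending to one,
$$\sum_{i\notin\mathcal S}\psi_i^2\ge d^{\kappa-3\varepsilon}.\tag{12}$$

Call a noise coordinate a *rival* if its absolute root score is at least $\sqrt{2(1+\varepsilon/2)\log m}$. Given $u$, the number of rivals is binomial with mean at most $2dm^{-1-\varepsilon/2}$. It is thus at most $d/(4m)$ w.o.p.

On this event and $\mathcal G$, a coordinate with score at least $t$ wins whenever it is listed with no confounder and no other rival. Such a list has probability at least
$$\frac md\left(1-\frac{m-1}{d-1}\Big(\frac d{4m}+r\Big)\right)\ge\frac m{2d}.$$
Hence, w.o.p., $\pi_i\ge\frac m{2d}(\psi_i-d^{-1})_+$ for all $i\notin\mathcal S$. It follows that
$$V_0\ge\frac{\eta^2}{4k^2}\left(\sum_{i\notin\mathcal S}\psi_i^2-2\right).$$
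Together with (12), this proves part 2.

*Part 3.* The upper bound is (2). With probability $\eta(1-O(\eta))$, coordinate $j$ appears in exactly one list along the path and no other confounder appears in any. On $\mathcal G$, Lemma 15(4) then forces a split on $j$. Finally, $P(\mathcal G^c\mid\mathcal D)$ is negligible w.o.p. and does not depend on $\mathbf x$. ∎

### Proof of Theorem 9

In case 1, $\kappa<0$. By Theorem 8(1) and the bound on $K$, with probability tending to one the error in Lemma 4 is at most $d^{-c}\eta$ for some $c>0$. Theorem 8(3) and a union bound over pairs give the displayed convergence.

The inner product equals $r$ for pairs in the same stratum and is at most $r-2$ otherwise. Since $n>2^r$, some pair shares a stratum. Hence $\hat h=\lambda(1+(r-1)\eta+o_P(\eta))$, which separates the two kinds of pairs.

In case 2, if $\gamma<(1+\rho)/2$, then $\kappa>0$ and Theorem 8(2) verifies Theorem 6(a). Otherwise $\kappa\le0$. Then Theorem 8(1) and the bound on $K$ verify Theorem 6(b), with $\delta/2$ in place of $\delta$. ∎

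### Proof of Theorem 10

In case 1, with probability tending to one each run equals the estimator stratified by $\mathbf X_{\mathcal S}$. This is a smooth function of finitely many sample means. The delta method gives the expansion $\tau+n^{-1}\sum_a\varphi_a+o_P(n^{-1/2})$. Average the two expansions and apply the central limit theorem.

For case 2, shift the outcomes so that $Y\ge0$. Fix an instance $a$. Condition on the forest and $\mathbf X_a$, on the event of Definition 5 with $A=C_0+1$.

*(a)* Let $\phi$ be one of $T$, $1-T$, $TY$ and $(1-T)Y$. The sets $I_h^\pm$ decrease in $h$, and membership in them is independent of $\phi$. Therefore
$$\frac{\sum_{a'\ne a}\phi_{a'}\mathbf 1\{\mathbf X_{a'}\in I_h^\pm\}}{(n-1)P(I_h^\pm)}$$
is a martingale in $h$ while the denominator is positive. It has mean $E\phi$ and variance $O(1/(nP(I_h^\pm)))$. By Doob's inequality, it converges in probability to $E\phi$, uniformly over $h$ with $nP(I_h^\pm)\ge\sqrt M/2$.

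Apply Markov's inequality at the first integer $h$ with $nP(I_h^+)<\sqrt M$. With probability tending to one, every LILI of $\mathbf X_a$ with at least $M$ members has $nP(I_h^+)\ge\sqrt M$. Blindness gives $P(I_h^-)/P(I_h^+)\to1$ uniformly over these thresholds.

The sum of $\phi$ over the LILI lies between the sums over $I_h^-$ and $I_h^+$, apart from the bounded contribution of $a$. Hence $a$ is retained and $\hat\tau_a\to\tau_0$ in probability, uniformly over these thresholds. By exchangeability, the expected fraction of instances for which this fails tends to zero. The contrasts are bounded, so (a) follows.

*(b)* Let $\Psi_a=\hat\tau_a-\tau_0$ if $a$ is retained, and $\Psi_a=0$ otherwise. Define $\Psi_a^-$ in the same way from the index set
$$\{a\}\cup\{a':N^-(\mathbf X_a,\mathbf X_{a'})\ge h\}.$$
A path depends only on noise coordinates until it meets a confounder. This index set is therefore determined by $\mathcal D$, the forest and the noise coordinates, all of which are independent of the estimation treatments and outcomes. Thus, unconditionally, $E\Psi_a^-=0$.

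If $nP(I_h^-)\le d^{c/2}$, the expected number of other instances in $I_h^+\setminus I_h^-$ tends to zero, so $\Psi_a=\Psi_a^-$ with probability tending to one. Otherwise both are $o_P(1)$ by the argument for (a). Boundedness gives $E\Psi_a\to0$. Finally, $U(\widehat{ATE}-\tau_0)=n^{-1}\sum_a\Psi_a$. ∎

### Proof of Proposition 11

If $K\le d^{(1-\gamma)/2}$, all trees are clean at the given instance with probability tending to one. Otherwise, Lemma 4 gives $N(\mathbf X_a,\mathbf X_{a'})\le(1/2+o(1))K$ for all distinct pairs w.o.p., while $h=(1-o(1))K$. ∎

### Proof of Theorem 12

Fix $\mathbf x$. The coefficient $q_{\mathbf x}(B)$ is a U-statistic of order $s_n$, with kernel $g_B=P(B\subseteq J(\mathbf x)\mid\text{subsample})\le\eta^{|B|}$. The variance of such a statistic is at most $s_n/n$ times that of its kernel (Hoeffding, 1948). Thus
$$\sum_{B\ne\emptyset}\operatorname{Var}q_{\mathbf x}(B)\le\frac{s_n}{n}E\sum_{B\ne\emptyset}\eta^{|B|}g_B=\frac{s_n}{n}\big((1+\eta)^k-1\big)=o(k^2/d).$$

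Put $\tilde q(B)=Eq_{\mathbf x}(B)$. The training law is invariant under permutations and sign changes of the noise columns, so $\tilde q$ is invariant under permutations of the noise coordinates. For $B_0\subseteq\mathcal S$ and $v\ge0$, this symmetry and (2) give
$$\sum_{B_1\subseteq\mathcal S^c,\ |B_1|=v}\tilde q(B_0\cup B_1)^2\le\eta^{2|B_0|}\frac{\binom kv^2}{\binom{d-r}{v}}\le\eta^{2|B_0|}\left(\frac{k^2}{d-r}\right)^v.$$
Hence $\sum_{|B|\ge2}\tilde q(B)^2=o(k^2/d)$. Symmetry also gives $\tilde q(i)=(1+o(1))k/d$ for noise coordinates. By Theorem 8(3) and (2), $\tilde q(j)=(\zeta+o(1))k/\sqrt d$ for confounders.

Insert these estimates into (4), using Parseval's identity and the density bound $2^r$ for $z$. The binomial error in $N/\lambda$ has second moment $O(1/\lambda)=o(k^2/d)$. This proves the expansion.

Now fix $t$ and take $h=\lambda(1+tk/\sqrt d)$. Given the forest and the center $\mathbf X_a$, consider the probability that a fresh instance in stratum $\sigma$ is matched. By the expansion and the central limit theorem, it equals
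$$\bar\Phi\big(t-\zeta\langle\mathbf X_{a,\mathcal S},\sigma\rangle\big)+o_P(1),$$
where $\bar\Phi$ is the standard normal tail. Within a stratum, matching is independent of $(T,Y)$. By the law of large numbers, $\hat\tau_a$ differs by $o_P(1)$ from the population contrast under these stratum weights. Averaging over $a$, $\widehat{ATE}$ converges in probability to a constant $\tau(t)$.

As $t\to\infty$, $\bar\Phi(t-\zeta r+2\zeta)/\bar\Phi(t-\zeta r)\to0$. The weights therefore concentrate on the center's stratum, and $\tau(t)\to\tau$. A diagonal argument over integer $t$ supplies $t_d$. ∎
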